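\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\LATE}{LATE}
\DeclareMathOperator{\LATT}{LATT}
\DeclareMathOperator{\LATUT}{LATUT}
\DeclareMathOperator{\LIV}{LIV}
\newcommand{\zl}{\underline{z}}
\newcommand{\zh}{\bar{z}}

\begin{document}
\title{Marginal Treatment Effects and Defiers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why do common estimands built from marginal treatment effects need monotonicity only relative to the extreme instrument values? This note gives a short proof of the necessary and sufficient conditions of \citet{sigstad}. One identity covers all three of his estimands, and necessity follows by taking the monotonicity violation itself as the outcome.
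\end{abstract}

\section{Introduction}

The marginal treatment effect (MTE) method of \citet{hv99,hv05} recovers treatment parameters by integrating the slope of the mean outcome in the propensity score. Its usual justification is the monotonicity assumption of \citet{ia}. \citet[Theorem 1]{sigstad} determines how much of that assumption is needed for three parameters: the local average treatment effect (LATE) and its counterparts for the treated (LATT) and the untreated (LATUT). In a judge design, the LATE estimand requires that anyone incarcerated by the most lenient judge would also be incarcerated by the strictest. The LATT estimand requires that such a defendant would be incarcerated by every judge. The LATUT estimand requires that anyone released by the strictest judge would be released by every judge.

In this note, I prove that theorem in two steps. First, each estimand is the Wald ratio for a move between two instrument values, provided one of them is allowed to be the agent's own random draw. This gives sufficiency in all three cases at once. Second, I let the outcome indicate a monotonicity violation. The parameter is then zero, and the mean outcome at each instrument value is the share of defiers there. This gives necessity.

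The original proof makes separate calculations for LATE and LATT and treats LATUT by analogy. For LATT, it uses a density for the instrument, conditions on response types through a chain of seven equalities, and then compares the weights that the estimand and the parameter give to each type. The proof below needs no density, no conditioning on types, and no comparison of weights.

Several ingredients are known. The reduction of the estimands to Wald ratios is in \citet{sigstad}. Writing a difference in mean outcomes as the mean of the treatment effect times the change in treatment goes back to \citet{ia}, and \citet{air} derive the bias that defiers cause. Comparing two distributions of the instrument is the idea behind the policy-relevant treatment effect of \citet{hv01}; see also equation (1) of \citet{kmr}. \citet{goff} unifies many identification results through finite linear combinations of potential treatments that take only the values zero and one, and proves a converse for instruments with finite support. My sufficiency step rests on the same zero--one observation. What I add is the common representation of the three cases and the choice of outcome that settles necessity. None of these earlier results is assumed in the proof.

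\section{Marginal Treatment Effects and Defiers}

I work in the model of \citet{sigstad}. The instrument $Z$ has support $[\zl,\zh]$. An agent has integrable potential outcomes $Y(0)$ and $Y(1)$ and a response type $S:[\zl,\zh]\to\{0,1\}$, with $S(z)$ jointly measurable in the agent and in $z$. Treatment is $D=S(Z)$, the outcome is $Y=Y(D)$, and the treatment effect is $\beta\equiv Y(1)-Y(0)$.

\begin{assumption}\label{a:iv}
(Independence). $Z$ is independent of $(Y(0),Y(1),S)$.
\end{assumption}
\begin{assumption}\label{a:p}
(Relevance and labeling). $\zl<\zh$, and $\E[S(z)]=z$ for every $z$.
\end{assumption}

By Assumption \ref{a:iv}, the regression function $\E[Y\mid Z=z]$ is
\begin{equation}\label{e:m}
m(z)\equiv\E\left[Y(S(z))\right]=\E[Y(0)]+\E[\beta S(z)].
\end{equation}
The local instrumental variable curve is $\LIV\equiv m'$. Sigstad assumes that this derivative exists, and he applies the fundamental theorem of calculus to it under every distribution he considers. I maintain the same premise: $m$ is absolutely continuous.\footnote{A function that is differentiable at every point of a compact interval and has an integrable derivative is the integral of that derivative \citep[Theorem 7.21]{rudin}. Section \ref{s:wald} drops smoothness altogether.}

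\subsection{Characterizing When the Estimands Are Correct}

The parameters are\footnote{These are the definitions in Section 2.1 of \citet{sigstad}. His appendix writes LATT with a slightly different conditioning event.}
\begin{align*}
\LATE&\equiv\E[\beta\mid S(\zl)=0,\ S(\zh)=1],\\
\LATT&\equiv\E[\beta\mid S(\zl)=0,\ D=1],\\
\LATUT&\equiv\E[\beta\mid S(\zh)=1,\ D=0],
\end{align*}
and their MTE-based estimands are
\begin{align*}
\widetilde{\LATE}&\equiv\frac{1}{\zh-\zl}\int_{\zl}^{\zh}\LIV(u)\,du,\\
\widetilde{\LATT}&\equiv\frac{1}{\E[Z]-\zl}\int_{\zl}^{\zh}\Pr[Z>u]\LIV(u)\,du,\\
\widetilde{\LATUT}&\equiv\frac{1}{\zh-\E[Z]}\int_{\zl}^{\zh}\Pr[Z<u]\LIV(u)\,du.
\end{align*}

Let $\mathcal{G}$ consist of all joint distributions of $(Y(1),Y(0),S)$ that have the population's distribution of response types. Potential outcomes may thus depend on types in any way.\footnote{If the distribution of types may also vary, apply the theorem to each such distribution. Holding it fixed only strengthens the ``only if'' statements.}

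\begin{thm}[\citealp{sigstad}]\label{t:main}
\leavevmode
\begin{description}
\item[i)] $\widetilde{\LATE}=\LATE$ for all $g\in\mathcal{G}$ if and only if $S(\zh)\geq S(\zl)$ almost surely.
\item[ii)] $\widetilde{\LATT}=\LATT$ for all $g\in\mathcal{G}$ if and only if, for every $z$, $S(z)\geq S(\zl)$ almost surely.
\item[iii)] $\widetilde{\LATUT}=\LATUT$ for all $g\in\mathcal{G}$ if and only if, for every $z$, $S(\zh)\geq S(z)$ almost surely.
\end{description}
\end{thm}

The complete proof is in Appendix \ref{s:proofs}. To see why the condition in part ii) is necessary, let the outcome record that a defendant is released although the most lenient judge would have incarcerated him. LATT concerns only defendants whom that judge would release, so it is zero. The estimand is proportional to how often the recorded event occurs. The two agree only if the event has probability zero.

\subsection{Stating the Conditions Type by Type}

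Sigstad writes each inequality as holding for every type $s$ in the population. That form implies the one above, so the ``if'' statements include his.

The ``only if'' statements give his form as well, after $S$ is changed on null events. In part ii), replace each $S(z)$ by $\max\{S(z),S(\zl)\}$. In part i), do so at $z=\zh$ only. In part iii), replace each $S(z)$ by $\min\{S(z),S(\zh)\}$. Each $S(z)$ changes with probability zero, and by independence so does $D$. No parameter or estimand is affected, and every type now satisfies the inequality at every relevant $z$.

This allowance for null events is implicit in the original proof, which ends part i) with a probability-zero statement and part ii) by equating $\E[D\mid S=s]=1$ with $s\equiv1$. It is also unavoidable.\footnote{Suppose $\zl>0$. Let $U$ and $V$ be independent and uniform on $(0,1)$ and $(\zl,\zh)$, and set $S(z)=\mathbf{1}[U\leq z]\,\mathbf{1}[z\neq V]$. All parameters and estimands are the same as under the monotone types $\mathbf{1}[U\leq z]$. Yet every agent with $U\leq\zl$ has $S(V)<S(\zl)$.}

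\subsection{Dispensing with Smoothness}\label{s:wald}

When $m$ is not smooth, the same argument applies to the Wald forms of the estimands. The ``if'' part of the next result corresponds to Theorem 2 i)--iii) of \citet{sigstad}.

\begin{prop}\label{p:wald}
Maintain Assumptions \ref{a:iv} and \ref{a:p}, but let $m$ be arbitrary and let $Z$ have any distribution, possibly discrete, whose support has endpoints $\zl$ and $\zh$. The ratios
\[
\frac{m(\zh)-m(\zl)}{\zh-\zl},\qquad
\frac{\E[Y]-m(\zl)}{\E[Z]-\zl},\qquad
\frac{m(\zh)-\E[Y]}{\zh-\E[Z]}
\]
equal $\LATE$, $\LATT$, and $\LATUT$ for all $g\in\mathcal{G}$ if and only if, respectively, $S(\zh)\geq S(\zl)$, $D\geq S(\zl)$, and $S(\zh)\geq D$ almost surely.
\end{prop}

\section{Conclusions}

The three parts of Sigstad's theorem express one fact. Each estimand is a Wald ratio for a single move of the instrument, and each parameter is the mean effect among those who comply with that move. Without defiers, the two coincide. With defiers, a binary outcome that records their defiance tells the two apart.

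\appendix
\section{Proofs}\label{s:proofs}

\begin{proof}
(Theorem \ref{t:main}.) Choose instrument values $A\leq B$ as in the table, and put $\Delta\equiv S(B)-S(A)$. For $\zl<u<\zh$:
\begin{center}
\begin{tabular}{cccl}
\toprule
Part & $(A,B)$ & $\Pr[A<u<B]$ & Event $\Delta=1$\\
\midrule
i) & $(\zl,\zh)$ & $1$ & $S(\zl)=0,\ S(\zh)=1$\\
ii) & $(\zl,Z)$ & $\Pr[Z>u]$ & $S(\zl)=0,\ D=1$\\
iii) & $(Z,\zh)$ & $\Pr[Z<u]$ & $S(\zh)=1,\ D=0$\\
\bottomrule
\end{tabular}
\end{center}
In each part, the parameter is therefore $\E[\beta\mid\Delta=1]$, and the estimand is
\begin{equation}\label{e:key}
\frac{\int_{\zl}^{\zh}\Pr[A<u<B]\,m'(u)\,du}{\E[B-A]}
=\frac{\E[m(B)-m(A)]}{\E[B-A]}
=\frac{\E[\beta\Delta]}{\E[\Delta]}.
\end{equation}
The first equality is Fubini's theorem applied to $m(B)-m(A)=\int_A^B m'(u)\,du$. The second follows from \eqref{e:m} and $\E[S(z)]=z$, because $(A,B)$ is independent of $(\beta,S)$. All terms are well defined, since $\Pr[\Delta=1]\geq\E[\Delta]=\E[B-A]>0$.

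\emph{If.} The stated condition and independence give $\Delta\in\{0,1\}$ almost surely. The last ratio in \eqref{e:key} is then $\E[\beta\mid\Delta=1]$.

\emph{Only if.} For parts i) and ii), take $Y(d)=\mathbf{1}[d<S(\zl)]$. These outcomes are bounded functions of $S$, so they define a member of $\mathcal{G}$, and
\[
m(z)=\Pr[S(z)<S(\zl)],\qquad m(\zl)=0.
\]
Both outcomes vanish when $S(\zl)=0$, so the parameter is zero. By hypothesis, so is the middle ratio in \eqref{e:key}. In part i), this says $m(\zh)=0$, as required. In part ii), it says $\E[m(Z)]=0$. As $m$ is nonnegative and continuous and $Z$ has support $[\zl,\zh]$, we get $m(z)=0$ for every $z$, as required.

For part iii), take $Y(d)=\mathbf{1}[d>S(\zh)]$. Now $m(z)=\Pr[S(z)>S(\zh)]$ and $m(\zh)=0$. Both outcomes vanish when $S(\zh)=1$, so the parameter is zero. Again $\E[m(Z)]=0$, and hence $m(z)=0$ for every $z$.
\end{proof}

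\begin{proof}
(Proposition \ref{p:wald}.) The three ratios are the middle term of \eqref{e:key}, and the three conditions say that $\Delta\geq0$ almost surely. The second equality in \eqref{e:key} uses neither smoothness nor full support, which gives sufficiency. Under the outcomes chosen above, the parameter is zero and the numerator is $\pm\Pr[\Delta=-1]$, which gives necessity.
\end{proof}

\end{document}
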